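# The Exact Domain of Attraction of the NIC Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the domain of attraction of the novel information criterion (NIC) algorithm when its step sizes are drawn independently from an arbitrarily short interval inside (0, 1). The result covers every initial weight matrix and allows arbitrary eigenvalue multiplicities. If a dimension condition on certain Krylov spaces holds, the weights converge almost surely to an orthonormal basis of the principal subspace. Otherwise, no sequence of steps leads to that subspace. The domain contains the one proposed by Miao and Hua for infinitesimal steps, and can include weights whose overlap with the principal subspace has rank one. We also prove that the Miao–Hua convergence statement, for the flow or for a constant step, is valid only for two special types of spectra.**

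## I. Introduction

A LINEAR neural network can learn the principal subspace of a covariance matrix by gradient search on a suitable criterion. The NIC of Miao and Hua [1] is such a criterion, and all its nonoptimal stationary points are saddles. Their global convergence theorem [1, Th. 5.1] concerns the flow obtained as the step size tends to zero. It asserts convergence whenever the initial weights have a nonsingular overlap with the principal subspace, and this set is presented as the largest domain of attraction.

The algorithm was later related to the power method [2], and the exponential rate of its flow was studied in [3]. Hua and Chen [4] posed convergence for a fixed step in (0, 1) as an open problem. After a linear change of variables, the iteration is also symmetric scaled gradient descent. In that setting, [5] proves approximate orthonormality of the weights, and [6] proves global convergence for one column with step 1/2. General saddle avoidance theorems [7], [8] leave an unspecified null set of initial points. Random steps are used in [9] to treat every nonsaddle initial point of a coordinate descent method, under assumptions that make the saddles isolated and let every coordinate excite an unstable direction. None of these results decides where the NIC algorithm goes from a given initial matrix with several columns.

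In this paper, we answer that question for almost every sequence of steps. The proof continues the step sizes analytically to the value one, where the algorithm becomes the power method, and then determines which subspaces can be reached.

Section II fixes the notation. Section III states the results and compares them with earlier ones. Section IV contains the convergence analysis, with two proofs deferred to the appendices. Section V concludes the paper.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $R$ | $n\times n$ covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n\ge0$ |
| $u_i$, $\Pi_\lambda$ | Orthonormal eigenvectors and spectral projectors of $R$ |
| $U_1$, $\mathcal E$ | $[u_1,\dots,u_r]$ and its range, the principal subspace |
| $M$, $G$ | $W^TRW$ and $W^TW$, for $W\in\mathbb R^{n\times r}$ |
| $\mathcal D$, $\Omega$ | $\{W: M>0\}$ and $\{W:\det(U_1^TW)\ne0\}$ |
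| $\eta$, $a$ | A step size, and $1-\eta$ |

### B. The NIC Algorithm

Gradient ascent on $J(W)=\frac12(\log\det M-\operatorname{tr}G)$ reads

$$W_{k+1}=\Phi_{\eta_k}(W_k),\qquad \Phi_\eta(W)=aW+\eta RWM^{-1}. \tag{1}$$

The associated flow is $\dot W=RWM^{-1}-W$. Fix any $\varepsilon\in(0,\frac12)$. Steps in $[\varepsilon,1-\varepsilon]$ are called *admissible*. By *random steps* we mean independent admissible steps, each having a probability density.

We use two facts from [1, Th. 3.1 and (16), (17)], neither of which needs the spectral gap.

- The stationary points of $J$ in $\mathcal D$ are the orthonormal bases of invariant subspaces of $R$.
- Suppose that such a subspace carries the eigenvalues $\lambda'_1,\dots,\lambda'_r$, the others being $\lambda'_{r+1},\dots,\lambda'_n$. The Hessian then has the eigenvalue $0$ with multiplicity $r(r-1)/2$, the eigenvalue $-2$ with multiplicity $r(r+1)/2$, and the further eigenvalues $\lambda'_j/\lambda'_i-1$, $i\le r<j$.

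From (1),

$$\Pi_\lambda\Phi_\eta(W)=\Pi_\lambda W\,(aI+\eta\lambda M^{-1}). \tag{2}$$

The component of $W$ in $\ker R$ therefore decays geometrically and does not affect the rest. In the proofs, we may assume $R>0$.

## III. Domain of Attraction

### A. Main Results

Call a subspace $L\subset\mathbb R^r$ *reducing* for $W$ if it is invariant under $W^T\Pi_\lambda W$ for every $\lambda>0$. Its Krylov space is

$$\mathcal K(L)=\sum_{j\ge1}R^jWL=\bigoplus_{\lambda>0}\Pi_\lambda WL .$$

Thus $L$ is reducing exactly when $\mathcal K(L)\perp\mathcal K(L^\perp)$. Call $W$ *irreducible* if only $0$ and $\mathbb R^r$ are reducing. Define

$$\Omega^*=\{W\in\mathcal D:\ \dim(\mathcal K(L)\cap\mathcal E)\ge\dim L\ \text{ for every reducing }L\}. \tag{3}$$

Since $\mathcal K(L)\cap\mathcal E$ contains $U_1U_1^TWL$, we have $\Omega\subset\Omega^*$.

*Theorem 3.1:* Let $W_0\in\mathcal D$, and let $\mathbb R^r=L_1\oplus\dots\oplus L_q$ be an orthogonal decomposition into minimal nonzero reducing subspaces for $W_0$. For all admissible steps, $W_k$ converges geometrically to a matrix $W_\infty$ with orthonormal columns. Moreover:

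1. With random steps, almost surely each $W_\infty L_i$ is spanned by eigenvectors for the $\dim L_i$ largest eigenvalues of $R$ on $\mathcal K(L_i)$, counted with multiplicity.
2. If $W_0\in\Omega^*$, and in particular if $W_0\in\Omega$, then with random steps $W_\infty$ almost surely spans $\mathcal E$.
3. If $W_0\notin\Omega^*$, then $W_\infty$ spans $\mathcal E$ for no choice of steps.

The next theorem shows what remains true when the steps are fixed.

*Theorem 3.2:*

1. For each admissible sequence of steps, $W_\infty$ spans $\mathcal E$ for almost every $W_0\in\mathcal D$.
2. Consider either the flow or (1) with a constant $\eta\in(0,1)$. Every point of $\Omega$ converges to a basis of $\mathcal E$ if and only if $\lambda_1=\lambda_r$ or $\lambda_{r+1}=0$.

### B. Remarks and Comparisons

1) By Theorem 3.2, [1, Th. 5.1] is false when $\lambda_1>\lambda_r$ and $\lambda_{r+1}>0$. The second inequality in its equation (A.12) would need a product of three positive semidefinite matrices to have nonnegative trace. Theorem 3.1 recovers the intended conclusion for finite steps and on a larger set, using an arbitrarily small randomization of any step size.

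2) Theorem 3.2 answers the question of [4]. Every constant step in (0, 1) succeeds from almost every point, but in general not from all of $\Omega$.

3) Orthogonal iteration succeeds precisely on $\Omega$, and $\Omega^*$ can be strictly larger. Let $n=2r-1\ge3$, with distinct positive eigenvalues. Put $u_i^TW_0=e_1^T$ for $i\le r$, and $u_{r+i-1}^TW_0=(e_1+e_i)^T$ for $2\le i\le r$. Each of these rows must lie in a given reducing subspace or in its complement. They span $\mathbb R^r$ and no two are orthogonal, so $W_0$ is irreducible and belongs to $\Omega^*$. The NIC algorithm with random steps finds all of $\mathcal E$, whereas orthogonal iteration finds $u_1,u_{r+1},\dots,u_n$.

4) As in [1, Sec. V], the exact covariance matrix is used. We do not treat the data-driven recursion or bound the duration of the transient.

## IV. Global Convergence Analysis

The lemmas below assume $R>0$ and $n\ge r$, but no spectral gap. Our Lyapunov function is the mutual information criterion discussed in [1] and [10], in the form

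$$f(W)=\log\det M-\log\det G .$$

It depends only on the range of $W$. Its gradient is $2N$, where $N=RWM^{-1}-WG^{-1}$ satisfies $W^TN=0$.

*Lemma 4.1:* Let $W\in\mathcal D$, $\eta\in[0,1]$, and $S=aI+\eta G^{-1}$. Then $W_+=\Phi_\eta(W)\in\mathcal D$, and

$$f(W_+)-f(W)\ge\log\det(I+\eta NS^{-1}N^T). \tag{4}$$

*Proof:* We have $W_+=WS+\eta N$. Hence

$$G_+=SGS+\eta^2N^TN>0,\qquad W_+^TRW=(S+\eta N^TN)M .$$

The Cauchy–Schwarz inequality $\det M_+\det M\ge\det(W_+^TRW)^2$ gives

$$\det M_+/\det M\ge(\det S)^2\det(I+\eta NS^{-1}N^T)^2 .$$

Since $SGS=S(aG+\eta I)\ge\eta S$, we also have

$$\det G_+/\det G\le(\det S)^2\det(I+\eta NS^{-1}N^T).$$

Dividing proves (4). □

*Lemma 4.2:* For admissible steps, $W_k$ converges to a stationary point.

*Proof:* We have $G_+\ge SGS\ge4a\eta I$ and $\|RWM^{-1}\|^2\le\lambda_1\|M^{-1}\|$. Thus $\|W_{k+1}\|\le(1-\varepsilon)\|W_k\|+C$, and the orbit stays in a compact subset of $\mathcal D$.

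Put $d(W)=\|\log G\|$, in the spectral norm. Passing from $G$ to $SGS$ maps each logarithmic eigenvalue $x$ to $2\log(ae^{x/2}+\eta e^{-x/2})$. This map fixes $0$, and its derivative has modulus at most one, strictly less when $0<\eta<1$. On any compact subset of $\mathcal D$, therefore,

$$\|N\|^2\le C[f(W_+)-f(W)],\qquad d(W_+)\le\rho\,d(W)+C\|N\|^2. \tag{5}$$

Here $\rho=1$ works for all $\eta\in[\varepsilon,1]$, and some $\rho<1$ works for admissible steps. Consequently $N_k\to0$ and $G_k\to I$, so any limit point $W^*$ is stationary.

Let $c=f(W^*)$. The Łojasiewicz inequality gives $|c-f|^\theta\le C\|N\|$ near $W^*$, for some $\theta\in(0,1)$. We use it as in [11]. While the orbit is near $W^*$ and $\delta_k=c-f(W_k)$ is nonnegative, (5) and concavity give $\|N_k\|\le C(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta})$. Also $\|W_+-W\|\le C(\|N\|+d(W))$. The length of such a segment of the orbit, starting at time $k$, is therefore at most

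$$C[\delta_k^{1-\theta}+d(W_k)]. \tag{6}$$

An iterate sufficiently close to $W^*$ thus starts a segment that never leaves the neighborhood and has finite length. □

*Lemma 4.3:* Each stationary point $W^*$ has a neighborhood $\mathcal N$ with the following property. For every admissible sequence $\omega$, let $\mathcal M(\omega)$ consist of the points of $\mathcal N$ whose orbits satisfy $f\le f(W^*)$ forever. Then $\mathcal M(\omega)$ is a closed analytic submanifold of $\mathcal N$ through $W^*$. Its codimension is the number of positive Hessian eigenvalues at $W^*$, and its orbits converge geometrically.

*Proof:* See Appendix A.

Write $\Phi_\tau$ for the composition of the steps in $\tau\in[0,1]^k$. Call the matrices $\Phi_\tau(W_0)$, $k\ge0$, *reachable*. In an orthonormal eigenbasis of $R$, let $p_B(W)$ be the minor of $W$ on a set $B$ of $r$ rows, and let $\lambda_B=\prod_{i\in B}\lambda_i$. The Cauchy–Binet formula gives $\det(W^TR^jW)=\sum_B\lambda_B^jp_B^2$. Since $\Phi_1^k(W)$ and $R^kW$ have the same range,

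$$f(W)\le g(W):=\lim_{k\to\infty}f(\Phi_1^k(W))=\max\{\log\lambda_B:p_B(W)\ne0\}. \tag{7}$$

Let $g^*$ be the maximum of $g$ over the reachable matrices.

*Lemma 4.4:* With random steps, $f(W_k)\to g^*$ almost surely.

*Proof:* The function $p_B(\Phi_\tau(W_0))$ is analytic in $\tau$. For some $B$ with $\log\lambda_B=g^*$, it is not identically zero for any large $k$, because zero steps can be appended. Hence $g(W_k)=g^*$ for all large $k$, almost surely.

By (7), $\lim f(W_k)\le g^*$. There are finitely many stationary values of $f$, so suppose that the limit equals some $c<g^*$ with positive probability. Let $\mathcal C$ be the compact set of stationary points with $f=c$. Let $\mathcal N$ be the union of their neighborhoods from Lemma 4.3.

There is a neighborhood $\mathcal N'$ of $\mathcal C$ such that any orbit starting in $\mathcal N'$, with steps in $[\varepsilon,1]$ and with $f\le c$ forever, stays in $\mathcal N$. Indeed, apply (5) inductively on $\{d\le1\}$, starting from $W$. It bounds each of $d$, $\|N\|^2$ and $c-f$ along the orbit by $d(W)+C[c-f(W)]$. These three functions vanish together only on $\mathcal C$.

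By independence, there is a point $W\in\mathcal N'$ with $g(W)=g^*$ from which the remaining steps keep $f\le c$ with positive probability. Choose $K$ with $f(\Phi_1^K(W))>c$. By Fubini's theorem, there is an admissible $\omega$ for which the closed set

$$\mathcal T=\{\tau\in[\varepsilon,1]^K:\text{ the steps }(\tau,\omega)\text{ from }W\text{ keep }f\le c\}$$

has positive Lebesgue measure.

For $\tau\in\mathcal T$, we have $\Phi_\tau(W)\in\mathcal N$. By Lemmas 4.1 and 4.3, $\mathcal T$ is therefore the zero set of an analytic function near each of its points. Having positive measure, it has nonempty interior relative to the cube. By the identity theorem, this interior is also closed. Hence $\mathcal T$ is the whole cube, which contradicts $(1,\dots,1)\notin\mathcal T$. □

It remains to compute $g^*$.

*Lemma 4.5:* If $W_0$ is irreducible and $\mathcal K(\mathbb R^r)=\mathbb R^n$, then $g^*=\sum_{i\le r}\log\lambda_i$.

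*Proof:* See Appendix B.

*Proof of Theorem 3.1:* Geometric convergence follows from Lemmas 4.2 and 4.3. If $L$ is reducing, then $M$ is block diagonal for $L\oplus L^\perp$. By (2), a step changes neither $\mathcal K(L)$ nor $\mathcal K(L^\perp)$. So $L$ stays reducing, the restriction of $W_k$ to $L$ follows (1) by itself, and $W_\infty L\subset\mathcal K(L)$.

Applying Lemmas 4.4 and 4.5 to each $L_i$, with ambient space $\mathcal K(L_i)$, proves part 1. If $W_0\in\Omega^*$, part 1 gives $W_\infty L_i\subset\mathcal E$ for every $i$, which proves part 2. If $L$ violates (3), then $W_\infty L$ has dimension $\dim L$ and cannot lie in $\mathcal K(L)\cap\mathcal E$. This proves part 3. □

*Proof of Theorem 3.2:* The derivative of $\Phi_\eta$ at $tW$ tends to $aI$ as $t\to\infty$. Its analytic determinant is thus nonzero almost everywhere on each component of $\mathcal D$, and preimages of null sets are null. Cover the saddles by finitely many neighborhoods from Lemma 4.3. An orbit converging to a saddle lies, at some time $k$, in one of the null sets $\mathcal M(\eta_k,\eta_{k+1},\dots)$. This proves part 1.

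For part 2, note that the flow also converges to a stationary point, since $J$ is analytic with compact superlevel sets [11]. If $\lambda_{r+1}=0$, there are no saddles. If $\lambda_1=\lambda_r$, a step multiplies $\det(U_1^TW)$ by $\det(aI+\eta\lambda_1M^{-1})$, which exceeds one at a saddle. For the flow, the logarithmic derivative is $\lambda_1\operatorname{tr}M^{-1}-r$, which is positive at a saddle. In both cases, convergence from $\Omega$ to a saddle would make the determinant unbounded.

Now let $\lambda_1>\lambda_r$ and $\lambda_{r+1}>0$. Taking $u_2,\dots,u_{r-1}$ as decoupled columns reduces the problem to two columns and $R=\operatorname{diag}(\lambda_1,\lambda_r,\lambda_{r+1})$. Let $\varphi$ be the determinant of the first two rows, and put

$$V_t=\begin{bmatrix}1&0\\t&0\\t&1\end{bmatrix}.$$

The saddle $V_0$ has one positive Hessian eigenvalue. Lemma 4.3 gives a hypersurface through $V_0$ whose points converge to saddles. For the flow, the same construction applies to the time-one map.

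Suppose that every point of $\Omega$ converges to a basis of $\mathcal E$. The hypersurface then lies in $\{\varphi=0\}$, which is smooth at $V_0$, so the two coincide near $V_0$. Thus $V_t$ converges to a saddle for small $t\ne0$. But $M_{12}=\lambda_{r+1}t\neq0$, and (2) gives

$$\varphi(\Phi_\eta(V_t))=t\,a\eta\,(\lambda_r-\lambda_1)(M^{-1})_{12}\ne0 .$$

Likewise, $\dot\varphi=t(\lambda_r-\lambda_1)(M^{-1})_{12}\ne0$ for the flow. The orbit of $V_t$ therefore enters $\Omega$, a contradiction. □

## V. Conclusions

With randomized steps, the domain of attraction of the NIC algorithm is exactly $\Omega^*$. The only obstruction is a decoupled group of weights whose Krylov space contains too few principal directions. For the flow and for constant steps, even $\Omega$ generally contains points that converge to saddles. Bounds on the transient and the data-driven recursion are left for further study.

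## Appendix A: Proof of Lemma 4.3

We use the Lyapunov–Perron method. The matrices $OW^*Q$, with $O,Q$ orthogonal and $OR=RO$, form an analytic manifold of stationary points. Its dimension is

$$r(r-1)/2+\#\{(i,j):i\le r<j,\ \lambda'_i=\lambda'_j\},$$

which equals the nullity of the Hessian. Choose analytic coordinates $(p,v)$, $v=(s,u)$, centered at $W^*$ and tangent to the zero, negative and positive eigenspaces, in which this manifold is $\{v=0\}$. For admissible $\eta$,

$$\Phi_\eta(p,s,u)=(p,A_\eta s,B_\eta u)+h_\eta(p,v),\qquad\|A_\eta\|,\|B_\eta^{-1}\|\le\rho<1,$$

with $h_\eta(p,0)=0$ and $Dh_\eta(0,0)=0$. Put $|v|=\max(|s|,|u|)$. On a small complex ball of radius $\delta$, we have $\|\partial_vh_\eta\|\le C\delta$ and $\|\partial_ph_\eta\|\le C|v|$, uniformly in $\eta$.

Fix $\kappa\in(\rho,1)$ and $|p_0|,|s_0|<\delta/2$. Write $A_i=A_{\eta_i}$, $B_i=B_{\eta_i}$ and $h_i=h_{\eta_i}(p_i,v_i)$, and consider

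$$p_k=p_0+\sum_{i<k}h_i^p,\qquad u_k=-\sum_{i\ge k}B_k^{-1}\cdots B_i^{-1}h_i^u,$$

$$s_k=A_{k-1}\cdots A_0s_0+\sum_{i<k}A_{k-1}\cdots A_{i+1}h_i^s .$$

In the norm $\sup_k\max(|p_k|,\kappa^{-k}|v_k|)$, the right sides map the $\delta$-ball into itself with Lipschitz constant $O(\delta)$. The unique fixed point is holomorphic in $(p_0,s_0)$ and real for real data. It defines an analytic graph $u_0=\psi_\omega(p_0,s_0)$. Orbits from this graph converge geometrically to points of $\{v=0\}$, so they satisfy $f\le f(W^*)$.

Conversely, let an orbit satisfy $f\le f(W^*)$ forever. By (6), it stays in the $\delta$-ball if it starts in a small enough $\mathcal N$, independent of $\omega$. If $|u_k|>|s_k|$ at some time, this inequality persists and $|u_k|$ grows geometrically, which is impossible. Hence $|u_k|\le|s_k|\le\kappa^k|s_0|$, and the orbit is the fixed point above. □

## Appendix B: Proof of Lemma 4.5

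We expand the iteration in noncommuting variables, in the spirit of the generating series of control theory [12].

Irreducibility means that only scalar symmetric matrices commute with all $W^T\Pi_\lambda W$. This is a maximal-rank condition. It holds for $\Phi_\tau(W_0)$ at $\tau=0$, and hence for almost all $\tau$. By Lemmas 4.2 and 4.4, we can fix an orbit of irreducible matrices $W_k\to W^*$ with $f(W^*)=g^*$.

Let $\Lambda$ and $\Lambda_\perp$ be the diagonal matrices of eigenvalues of $R$ on the range of $W^*$ and on its complement. Let $\nu$ be the least entry of $\Lambda$. Suppose that the lemma fails. Then $\Lambda_\perp$ has an entry $\alpha>\nu$.

### A. Local Coordinates

A *frame* is an orthogonal matrix $[U,U_\perp]$ with $RU=U\Lambda$ and $RU_\perp=U_\perp\Lambda_\perp$. When $Z=U^TW$ is invertible, write

$$W=(U+U_\perp A)Z,\qquad \xi=ZZ^T-I.$$

Let $A_\lambda$ be the block of rows of $A$ belonging to the eigenvalue $\lambda$, and put $D_\lambda=A_\lambda^TA_\lambda$. Let $E_\mu$ be the spectral projector of $\Lambda$, taken to be zero if $\mu$ is not an eigenvalue.

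Up to the factor $\pm\det Z$, the entries of $A$ are the minors obtained by exchanging one row. Since $\log\det\Lambda=g^*$, (7) shows that every reachable $W$ satisfies

$$A_\lambda E_\mu=0\qquad(\mu<\lambda). \tag{B.1}$$

Put $\Theta=\sum_\lambda\lambda D_\lambda\Lambda^{-1}$ and $Y=(I+\xi)(I+\Theta)$. Then $M=Z^T(I+\Theta)\Lambda Z$, and (1) becomes

$$Z\mapsto(aI+\eta Y^{-1})Z,\qquad A_\lambda\mapsto A_\lambda\{I+\eta(\lambda\Lambda^{-1}-I)(aY+\eta I)^{-1}\}. \tag{B.2}$$

Call the frame *centered* if $A_\lambda E_\lambda=0$ for all $\lambda$. To center it, let $H$ have the row blocks $A_\lambda E_\lambda$, and pass to the frame

$$(U+U_\perp H)(I+H^TH)^{-1/2},\qquad (U_\perp-UH^T)(I+HH^T)^{-1/2}.$$

With $\Gamma=(I+H^TH)^{-1/2}(I+H^TA)$, the effect is

$$Z\mapsto\Gamma Z,\qquad A_\lambda\mapsto A_\lambda(I+E_\lambda D_\lambda)^{-1/2}(I-E_\lambda)\Gamma^{-1}. \tag{B.3}$$

Here $H^TA=\sum E_\lambda D_\lambda$ and $H^TH=\sum E_\lambda D_\lambda E_\lambda$. Under (B.1), $\Gamma$ is block triangular, so the new frame is centered. In this way, $W_k$ has centered coordinates $x_k=(\xi,A)\to0$.

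Define an analytic map $\sigma_\eta$ on all small centered pairs by applying (B.2), then (B.3), and then multiplying $A_\lambda$ by $I-E_\lambda$. The last operation has no effect at reachable points. With the abbreviation $[s]=a+\eta s$, expansion gives

$$\sigma_\eta A_\lambda=A_\lambda\{[\lambda\Lambda^{-1}]+a\eta(I-\lambda\Lambda^{-1})(\xi+\Theta)+\cdots\}(I-E_\lambda),$$

$$\sigma_\eta\xi=[-1]\xi-\eta(\Theta+\Theta^T)+\eta^2(\xi^2+\Theta\xi+\xi\Theta^T)+B+B^T+\cdots. \tag{B.4}$$

The term $B=a\eta\sum_\lambda[\lambda\Lambda^{-1}]D_\lambda(I-\lambda\Lambda^{-1})\xi E_\lambda$ comes from (B.3). These are noncommutative power series in $\xi$ and the $D_\lambda$. The omitted terms have degree at least two in the first line. In the second, they have degree at least three or are products of two $D$'s.

### B. A Functional on Words

The *vertices* are the distinct entries of $\Lambda$. The *letters* are the symbols $E_\mu\xi E_{\mu'}$, and the symbols $E_\mu D_\lambda E_{\mu'}$ with $\mu,\mu'\ne\lambda$. A *word* is a *head* $A_\alpha E_\mu$, $\mu\neq\alpha$, followed by letters with matching vertices and ending at $\nu$. Its length is its number of letters.

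Some word is nonzero at $x_k$. Indeed, $A_\alpha\ne0$ because $\Pi_\alpha W_k$ maps onto the eigenspace of $\alpha$. Let $F$ be the smallest subspace containing the columns of $A_\alpha^T$ and invariant under $\xi$ and all $E_\mu,D_\lambda$. If every word vanished, then $E_\nu F=0$. Since $W^T\Pi_\lambda W=Z^T(E_\lambda+D_\lambda)Z$, the space $Z^TF$ would be a proper nonzero reducing subspace.

The entries of words are homogeneous polynomials in $(\xi,A)$. Finitely many of them, $h_1,\dots,h_b$, generate the ideal of all of them. Let $\mathcal I$ be the ideal that they generate in the ring of analytic germs at $0$, and let $\mathfrak m$ be the maximal ideal. Along a subsequence,

$$h\mapsto\lim_k\frac{h(x_k)}{\max_i|h_i(x_k)|}$$

is a nonzero linear functional on $\mathcal I$ that vanishes on $\mathfrak m\mathcal I$. Applying it to a suitable fixed matrix entry gives a nonzero functional $y_0$ on formal words. It vanishes on all sufficiently long words, and on words visiting $\nu$ before their end, because their entries lie in $\mathfrak m\mathcal I$.

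Let $\sigma_\eta$ act on words by substitution, and let $\sigma_\tau$ be any finite composition. By (B.1), the germ $\sigma_\tau(A_\alpha E_\nu)$ vanishes at $x_k$ for large $k$. The long words in its expansion sum to a matrix with entries in $\bigcap_j(\mathfrak m\mathcal I+\mathfrak m^j)=\mathfrak m\mathcal I$, by Krull's intersection theorem. Hence $y_0(\sigma_\tau(A_\alpha E_\nu))=0$.

The functionals $y_0\circ\sigma_\tau$ thus span a nonzero finite-dimensional invariant space. All its members vanish on $A_\alpha E_\nu$ and on words visiting $\nu$ before their end.

Assign the weight $[-1]$ to each $\xi$-letter, $[\lambda/\mu][\lambda/\mu']$ to $E_\mu D_\lambda E_{\mu'}$, and $[\alpha/\mu]$ to the head. Let $\chi_w(\eta)$ be the product of the weights in $w$. By (B.4), $\sigma_\eta w$ equals $\chi_ww$, plus words of the same length with fewer $\xi$'s, plus longer words. The substitutions are therefore simultaneously triangular. Our space consequently contains $y\ne0$ with

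$$y\circ\sigma_\eta=\chi(\eta)\,y, \tag{B.5}$$

where $\chi$ is one of the $\chi_w$. Let $\ell\ge1$ be the greatest length in the support of $y$. Let $z$ equal $y$ on words of length $\ell$ and zero elsewhere. We shall obtain the contradiction $z=0$.

### C. Relations Satisfied by $z$

Put $J_{st}=\sum_\lambda E_{\lambda/s}D_\lambda E_{\lambda/t}$, so that $\Theta=\sum tJ_{st}$. Define the following derivations on words:

$$\partial_{st}:\xi\mapsto J_{st}+J_{ts},\qquad Q:\xi\mapsto\xi^2,$$

$$T_{st}^v:\xi\mapsto\sum_\lambda E_{\lambda/s}D_\lambda E_{\lambda/t}\,\xi E_{\lambda/v}+\text{transpose},$$

$$P_{uv}:A_\lambda\mapsto A_\lambda E_{\lambda/u}\,\xi E_{\lambda/v},\qquad S_{uv}^{st}:A_\lambda\mapsto A_\lambda E_{\lambda/u}J_{st}E_{\lambda/v}.$$

The last two act on the head and on both factors of each $D_\lambda$. Variables not shown are sent to zero. All indices are positive and different from one, except that $v=1$ is allowed in $T^v_{st}$. Note that $S_{uv}^{st}=0$ unless $u/v=s/t$.

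We claim that **$z$ vanishes on the images of $\partial_{st}$, $Q$, $P_{uv}$ and $T^1_{st}+T^1_{ts}$.** The identities below are between rational functions of $\eta$. We use the fact that the polynomials $[s]$, $s\ne1$, have distinct roots.

*1) The operators $\partial_{st}$.* Let $\mathcal L$ be the length-preserving part of $\sigma_\eta$, so that $z\circ\mathcal L=\chi z$. Let $m$ be the least number of $\xi$'s in the support of $z$. Let $z'$ be the part of $z$ on words with $m$ of them. All words in the support of $z'$ have weight $\chi$.

If $z'(\partial_{st}w)\ne0$, then $\chi/\chi_w=[s][t]/[-1]$, which determines $\{s,t\}$. The equation $z(\mathcal Lw)=\chi z(w)$ then reads

$$([s][t]-[-1])\,z(w)=-\beta\eta\,z'(\partial_{st}w)$$

with a constant $\beta>0$. The coefficient of $\eta^2$ forces $z(w)=0$, a contradiction. So $z'$ vanishes on the image of every $\partial_{st}$.

Now $\mathcal L$ is the map $w\mapsto\chi_ww$ composed with the exponential of a combination of the $\partial_{st}$. Hence $z'\circ\mathcal L=\chi z'$, and the same holds for $z-z'$. If $z-z'$ were nonzero, $\chi$ would be the weight of a word with more than $m$ $\xi$'s. This is impossible, since $[-1]$ divides $\chi$ exactly $m$ times. Thus $z=z'$.

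*2) The operators $Q$ and $P_{uv}$.* Write $\sigma_\eta w=\mathcal L(w+\Delta w)+\cdots$, where $\Delta$ is a derivation raising the length by one. With $c_{st}=(at+\eta s)/([s][t])$, we have $\mathcal L^{-1}(\xi+\Theta)=(\xi+\sum c_{st}J_{st})/[-1]$. Equation (B.4) then gives

$$\begin{aligned}\Delta={}&\sum_{u,v}\frac{a\eta(1-u)}{[u][-1]}\Big(P_{uv}+\sum_{s,t}c_{st}S_{uv}^{st}\Big)+\frac{\eta^2}{[-1]^2}\Big(Q+\sum_{s,t,v}c_{st}T_{st}^v\Big)\\&+\sum_{s,t}\frac{a\eta(1-t)}{[t][-1]}\,T_{st}^1+\Delta',\end{aligned}$$

where $\Delta'$ lowers the number of $\xi$'s. For $w$ of length $\ell-1$, (B.5) says

$$z(\Delta w)=y(w)-y(\mathcal Lw)/\chi. \tag{B.6}$$

If $w$ has fewer than $m-1$ $\xi$'s, the left side is zero and $\chi_w\ne\chi$. Induction on the number of $\xi$'s gives $y(w)=0$. If $w$ has $m-1$ of them, (B.6) becomes

$$\sum_{u,v}\frac{a\eta(1-u)}{[u][-1]}z(P_{uv}w)+\frac{\eta^2}{[-1]^2}z(Qw)=\Big(1-\frac{\chi_w}{\chi}\Big)y(w).$$

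The double pole at $\eta=\frac12$ gives $z(Qw)=0$. Suppose that some $z(P_{uv}w)\ne0$. Then $\chi_w/\chi=[v]/([u][-1])$, and setting $\eta=1$ gives $y(w)=0$. For each $u$ at most one $v$ contributes, and the functions $1/[u]$ are linearly independent. This is a contradiction. Hence all $z(P_{uv}w)$ vanish, and so does $y(w)$. For other numbers of $\xi$'s, $z(P_{uv}w)=z(Qw)=0$ holds trivially.

*3) The operators $T^1_{st}+T^1_{ts}$.* Direct calculation gives

$$\partial_{st}Q-Q\partial_{st}=\sum_v(T^v_{st}+T^v_{ts}), \tag{B.7}$$

$$P_{tv}\partial_{sv}-\partial_{sv}P_{tv}=(1+\delta_{sv})T^v_{st}-S_{tv}^{sv}-S_{tv}^{vs}\qquad(v\ne1), \tag{B.8}$$

where $\delta_{sv}$ is the Kronecker symbol. By parts 1) and 2), $z$ vanishes on the images of both operators.

We need only consider $w$ of length $\ell-1$ with $\chi/\chi_w=[s][t]$. Such a word has $m$ $\xi$'s, so $y(\mathcal Lw)=\chi_wy(w)$ by part 2). Multiplying (B.6) by $[s][t]$ gives

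$$\begin{aligned}([s][t]-1)y(w)={}&\sum\frac{a\eta(1-u)(at'+\eta s')}{[v][-1]}z(S_{uv}^{s't'}w)\\&+{\sum}'\Big\{\frac{\eta^2(at+\eta s)}{[-1]^2}\sum_vz(T_{st}^vw)+\frac{a\eta(1-t)[s]}{[-1]}z(T^1_{st}w)\Big\}.\end{aligned}\tag{B.9}$$

The first sum is over indices with $\{u,s',t'\}=\{v,s,t\}$ as multisets and $ut'=vs'$. The primed sum is over the distinct orderings of $s,t$.

Let $s=t$. Then $\sum_vz(T^v_{ss}w)=0$ by (B.7). Setting $\eta=1$ gives $y(w)=0$. As $\eta\to\infty$, only the coefficient of $z(T^1_{ss}w)$ grows quadratically, so this value is zero.

Let $s\ne t$. By (B.8), $z(T^v_{st}w)=z(T^v_{ts}w)=0$ unless $v=1$ or $v^2=st$. If $v=\sqrt{st}\ne1$, (B.8) gives

$$z(T^v_{st}w+T^v_{ts}w)=z(S_{tv}^{vs}w+S_{sv}^{vt}w).$$

The two terms on the right are the only ones in (B.9) with a pole at $[v]=0$. There $a=-\eta v$, so $(1-u)(at'+\eta s')=\eta v(1-s)(1-t)$ for both. Taking the residue shows that their sum is zero. Thus all terms of (B.7) with $v\ne1$ contribute zero, and so does the term with $v=1$. The claim is proved.

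### D. An Extremal Word

Among the words with $z\ne0$, keep those maximizing the product of the indices $\lambda$ of their $D$-letters. Among these, keep those minimizing the length $p$ of the final run of $\xi$'s. Let $w$ be such a word. Every vertex of $w$ before the last exceeds $\nu$.

*Case 1: $p=0$.* Write $w=w'E_\mu D_\lambda E_\nu$, and put $s=\lambda/\mu$, $t=\lambda/\nu$. Apply $\partial_{st}$ to $w'E_\mu\xi E_\nu$. Acting on the last letter produces $w$. Acting elsewhere inserts a letter $D_{\lambda'}$ with $\lambda'=t\mu'$ for some vertex $\mu'>\nu$. Then $\lambda'>\lambda$, so $z$ vanishes on that word by maximality. The claim gives $z(w)=0$.

For $p\ge1$, let $A_\lambda E_{\mu_0}$ be the factor just before the run. It is either the head or the right factor of the last $D$-letter. Let $\mu_1,\dots,\mu_p=\nu$ be the vertices that follow it.

*Case 2: $\mu_1=\dots=\mu_p=\lambda$.* Then $\lambda=\nu$ and $p=1$. Since $\alpha\ne\nu$, we have $w=w'E_\mu D_\nu E_{\mu_0}\xi E_\nu$. Apply $T^1_{st}+T^1_{ts}$, with $s=\nu/\mu$ and $t=\nu/\mu_0$, to $w'E_\mu\xi E_\nu$. The result is a positive multiple of $w$, plus words in which the inserted letter is $D_{\lambda'}$ for a vertex $\lambda'>\nu$. Again $z(w)=0$.

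*Case 3: some $\mu_j\ne\lambda$, $j\ge1$.* Let $j$ be the first such index, and choose the extremal word $w$ to minimize $j$. Put $u=\lambda/\mu_0$ and $v=\lambda/\mu_j$. The derivation

$$A_{\lambda'}\mapsto A_{\lambda'}E_{\lambda'/u}\,\xi^jE_{\lambda'/v}\qquad(\text{all }\lambda')$$

is a multiple of the $(j-1)$-fold commutator of $Q$ with $P_{uv}$. Hence $z$ vanishes on its image.

Delete the first $j$ letters of the run in $w$, replace $A_\lambda E_{\mu_0}$ by $A_\lambda E_{\mu_j}$, and apply this derivation. Acting on that factor produces $w$, together with words having the same product, the same $p$ and a smaller $j$. Acting on any other factor produces words with the same product and a shorter final run. By the extremal choices, $z$ vanishes on all these other words, so $z(w)=0$.

Each case contradicts $z(w)\ne0$. Hence no entry of $\Lambda_\perp$ exceeds $\nu$, which proves the lemma. □
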